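\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Block or Gradual Liquidation? Exact Criteria for Adaptive Execution with a One-Dimensional Diffusion Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which features of a market make a large seller trade gradually. The log-price is a linear trend plus a one-dimensional diffusion with regular coefficients and bounded, nondegenerate volatility. Sales lower it through a convex impact function of linear growth. The deadline is fixed and strategies are adaptive. We prove two exact criteria.

First, a single block sale is optimal for all horizons and initial states if and only if one of two cases occurs. Either an immediate sale is always optimal, or the trader is risk neutral, impact is linear, and the positive part of the price drift is nondecreasing in the price. When this criterion fails for a risk-neutral trader, no fixed number of blocks is always enough.

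Second, for a risk-neutral trader with linear impact and constant volatility, the pattern ``initial block, continuous selling, terminal block'' is optimal for all horizons, initial states and trends if and only if the price drift is concave in the price. If the drift is concave and somewhere positive, the optimal strategy is unique and is given by reflection at a continuous boundary. This includes the adaptive problem for the geometric Ornstein--Uhlenbeck price posed by Kato.
\end{abstract}

\section{Introduction}

The theory of optimal execution goes back to Bertsimas and Lo~\cite{BL} and Almgren and Chriss~\cite{AC}. It starts from the observation that a large trader splits an order because of market impact (MI). But MI alone does not explain splitting. With linear impact on a log-price, and with nonpositive expected return, it is best to sell everything at once (Lions and Lasry~\cite{LL}, Kato~\cite{Kato14}).

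Three further explanations have been studied. One is convexity of the MI function~\cite{Kato14}. Another is risk aversion (He and Mamaysky~\cite{HM}, Schied and Sch\"oneborn~\cite{SS}). The third is price recovery. Kato~\cite{Kato} modelled it by a geometric Ornstein--Uhlenbeck (OU) price. For large holdings he showed that the best static strategy consists of an initial block, gradual selling and a terminal block. He argued from examples that convexity and recovery are the essential causes of gradual liquidation, and he left the adaptive problem open.

We turn this discussion into necessary and sufficient conditions. We work with adaptive strategies, a fixed deadline, and the one-dimensional diffusion model of~\cite{Kato14}, under conditions [A] and [B] below.

Theorem~\ref{th1} determines when one block is always optimal. It shows that in this model the three explanations are the only ones, and it identifies the relevant notion of recovery: some fall in the price must raise the positive part of the price drift, measured in money. Mean reversion does not imply this. For a risk-neutral trader the theorem also gives a dichotomy: either one block always suffices, or no fixed number of blocks does.

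Theorems~\ref{th2} and~\ref{th3} concern a risk-neutral trader, linear MI and constant volatility. They show that the block--gradual--block form is optimal for all data and all trends exactly when the price drift is concave, and they describe the optimal strategy in that case.

The block--gradual--block form is familiar from the limit order book models of Obizhaeva and Wang~\cite{OW} and Alfonsi et al.~\cite{AFS}. Predoiu et al.~\cite{PSS} obtained it under a convexity condition and showed that an intermediate block can appear otherwise. This is the closest antecedent of Theorem~\ref{th2}, but those problems reduce to deterministic ones. Adaptive problems with an infinite horizon were solved explicitly by Guo and Zervos~\cite{GZ} for geometric Brownian motion, and by Becherer et al.~\cite{BBF} and Ferrari and Koch~\cite{FK} for OU dynamics. With a finite horizon and random market depth, Fruth et al.~\cite{FSU} gave sufficient conditions for a single trading boundary, and also counterexamples. In our setting impact decays at a random rate that depends on the strategy, the state is three-dimensional, and we use no concavity of the objective in the strategy.

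The key to Theorem~\ref{th3} is a set of four monotonicity properties of the marginal values which is preserved both by waiting and by selling (Lemma~\ref{cone}). Propagating such properties by backward induction is a standard method in inventory theory; see Zipkin~\cite{Zip}. We also use the change of variables of~\cite{LL}, the link between singular control and optimal stopping (Karatzas and Shreve~\cite{KS}; for the directional derivative used here, see~\cite{FK}), and a test-function argument of the kind used by De Angelis~\cite{DA}.

Section~\ref{model} sets up the model. Section~\ref{main} states the results and applies them to examples. Section~\ref{concl} concludes. The proofs are in Appendix~\ref{app}.

\section{The Model}\label{model}

Let $B$ be a Brownian motion on a filtered probability space that satisfies the usual conditions. The drift $b$, the volatility $\sigma$ and the MI function $g$ satisfy the following conditions throughout.
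\begin{itemize}
\item[{[A]}] $b\in C^2(\R)$ has bounded first and second derivatives and is bounded above on $[0,\infty)$. The function $\sigma$ is Lipschitz, and $0<\inf\sigma\le\sup\sigma<\infty$.
\item[{[B]}] $g:[0,\infty)\to[0,\infty)$ is convex, $g(0)=0$, and $\alpha=\lim_{\zeta\to\infty}g(\zeta)/\zeta\in(0,\infty)$.
\end{itemize}
We choose the unit of shares so that $\alpha=1$. If $\alpha=\infty$, an instantaneous sale earns nothing~\cite{Kato14}, so the questions we study do not arise.

A trader must sell $\varphi>0$ shares by time $T>0$. A strategy consists of a bounded, nonnegative, progressively measurable speed $\zeta$ and an adapted, nondecreasing, right-continuous process $\xi$ with $\xi_{0-}=0$. The holdings $Q_t=\varphi-\xi_t-\int_0^t\zeta_r\,dr$ must satisfy $Q_T=0$. The price $S$ and the proceeds $W$ are given by
\begin{gather*}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t-g(\zeta_t)\,dt-d\xi_t,\qquad X_{0-}=x,\qquad S_t=e^{\nu t+X_t},\\
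W_t=\int_0^tS_r\,(\zeta_r\,dr+d\xi^c_r)+\sum_{0\le r\le t}S_{r-}\bigl(1-e^{-\Delta\xi_r}\bigr).
\end{gather*}
The constant $\nu\in\R$ is a trend, net of any discount rate. A risk-neutral trader maximizes $\E[W_T]$. We call $(T,x,\varphi)$ the \emph{data}.

Jumps of $\xi$ are called \emph{blocks}. A \emph{$k$-block strategy} has $\zeta=0$ and a piecewise constant $\xi$ with at most $k$ jumps. A strategy is \emph{block--gradual--block} if almost surely it has no block in $(0,T)$. Any of its three parts may be absent.

We write
\begin{gather*}
\mu(x)=\nu+b(x)+\tfrac12\sigma(x)^2,\qquad m(x)=e^x\mu(x),\\
\gamma=\sup_{\zeta\ge0}\{\zeta-g(\zeta)\}\in[0,\infty],\qquad J(x,q)=e^x(1-e^{-q}).
\end{gather*}
Thus $\mu$ is the expected return, and $e^{\nu t}m(X_t)$ is the \emph{price drift} in the absence of trading. The number $\gamma$ vanishes exactly when $g$ is linear. The function $J$ gives the proceeds of selling $q$ shares at once.

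\begin{rem}
Blocks are the limits of the ``almost block'' liquidations of~\cite{Kato14,Kato}. For linear $g$, allowing them does not change the value (Lemma~\ref{approx}). The model of~\cite{Kato} has linear $g$, constant $\sigma$, $\nu=0$ and $b(x)=\beta(F-x)$.
\end{rem}

\section{Main Results}\label{main}

\subsection{When is one block enough?}

\begin{theorem}\label{th1}
Fix $b,\sigma,g$ satisfying {\rm[A]} and {\rm[B]}, and fix $\nu\in\R$.

{\rm(i)} For a risk-neutral trader the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] For all data, some $1$-block strategy is optimal.
\item[{\rm(b)}] There is a $k$ such that, for all data, some $k$-block strategy is optimal.
\item[{\rm(c)}] Either $\mu+\gamma\le0$ on $\R$, or $g$ is linear and $m^+$ is nondecreasing.
\end{itemize}

{\rm(ii)} Let $u\in C^2(\R)$ be concave and not affine, with $u'>0$. Then $\E[u(w+W_T)]$ is maximized by a $1$-block strategy for all data and all $w\in\R$ if and only if $\mu+\gamma\le0$ on $\R$.
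\end{theorem}

The proof shows that $\mu+\gamma\le0$ holds exactly when an immediate sale is always optimal. For linear $g$, the sufficiency of this condition is in~\cite{LL,Kato14}. Outside this case, each of convexity, risk aversion and recovery (that is, failure of $m^+$ to be nondecreasing) forces the order to be split for some data. If all three are absent, one block at an optimal stopping time is best.

\subsection{When do blocks occur only at the two ends?}

In this subsection and the next, the trader is risk neutral, $g$ is linear and $\sigma>0$ is constant. We absorb $\zeta$ into $\xi$ and identify a strategy with $Q$. The price drift $s\mapsto s\mu(\log s)$ is concave if and only if
\begin{equation}\label{conc}
b''+b'\le0\quad\text{on }\R .
\end{equation}

\begin{theorem}\label{th2}
Let $g$ be linear and $\sigma$ constant, and assume {\rm[A]}. A block--gradual--block strategy maximizes $\E[W_T]$ for all data and all $\nu\in\R$ if and only if \eqref{conc} holds.
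\end{theorem}

\begin{rem}
When \eqref{conc} fails, the obstruction is not a lack of optimal strategies. Nonincreasing functions from $[0,T]$ to $[0,\varphi]$ form a compact subset of $L^1$. Hence the laws of $(B,Q)$ under which $B$ is a Brownian motion, with future increments independent of the past of $(B,Q)$, form a compact set. By \eqref{prem} and \eqref{mom}, the expected proceeds are continuous on this set. So an optimal strategy exists on a suitable filtered space. For the data and trend constructed in the proof, it has an intermediate block with positive probability.
\end{rem}

\subsection{The concave case}

Fix $T$, and let $V(t,x,q)$ be the supremum of the expected proceeds for the data $(T-t,x,q)$.

\begin{theorem}\label{th3}
Let $g$ be linear and $\sigma$ constant. Assume {\rm[A]} and \eqref{conc}, and suppose that $\mu$ is somewhere positive.

{\rm(i)} $V$ is $C^1$ in $(x,q)$ and concave in $q$. Put
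\[
U=V_x+V_q-e^x,\qquad \Theta=m(x)+b'(x)(e^x-V_q),
\]
and let $X^x$ be the diffusion without trading. Then
\begin{equation}\label{stop}
U(t,x,q)=\sup_{\tau\le T-t}\E\int_0^\tau D_r\,\Theta(t+r,X^x_r,q)\,dr,\qquad D_r=e^{\nu r+\int_0^rb'(X^x_v)\,dv},
\end{equation}
where $\tau$ runs over stopping times.

{\rm(ii)} There is a continuous $p:[0,T)\times\R\to[0,\infty]$ such that, for $t<T$,
\[
U(t,x,q)>0\iff q<p(t,x-q).
\]
The function $p(t,z)$ is nonincreasing in $z$, and $z+p(t,z)$ is nondecreasing. The same region can be written as $\{x<a(t,q)\}$, where $a(t,q)\in[-\infty,\infty]$ is nonincreasing in $q$.

{\rm(iii)} For all $(x,\varphi)$ there is exactly one optimal strategy. On $[0,T)$ it is the unique solution of
\begin{equation}\label{refl}
Q_t=\varphi\wedge\min_{0\le r\le t}p(r,Z_r),\qquad Z_t=x-\varphi+\int_0^tb(Z_r+Q_r)\,dr+\sigma B_t .
\end{equation}
In particular, it is block--gradual--block.
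\end{theorem}

Here $Z=X-Q$ is the value of $X$ that would remain after selling everything. The trader has a reservation level $a(t,Q_t)$, which is higher for smaller holdings. An initial block, if needed, brings $X$ down to this level or exhausts the holdings. Afterwards the trader sells just enough to keep $X$ from exceeding the level, and sells the remainder at $T$.

\subsection{Case studies}

\emph{Black--Scholes prices.} Let $\mu$ be constant. By Theorem~\ref{th1}, a risk-neutral trader can always use one block if and only if $g$ is linear or $\gamma\le-\mu$. So convexity need not cause gradual liquidation when the price falls fast enough.

\emph{Geometric OU prices.} Let $b(x)=\beta(F-x)$ with $\beta>0$, let $\sigma$ be constant and let $g$ be linear. Then $m$ changes sign from positive to negative, so no fixed number of blocks is always enough. Also $b''+b'=-\beta$. Hence Theorem~\ref{th3} applies to the adaptive problem of~\cite{Kato}, for all holdings and initial prices. More generally, \eqref{conc} holds for every concave nonincreasing $b$.

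\emph{Bounded mean reversion.} Let $b(x)=-\beta\tanh x$ and $\nu=0$, again with constant $\sigma$ and linear $g$. With $y=\tanh x$,
\[
e^{-x}m'(x)=\tfrac12\sigma^2-\beta(1+y-y^2),\qquad b''+b'=\beta(1-y^2)(2y-1).
\]
A risk-neutral trader can always use one block if and only if $\sigma^2\ge5\beta/2$, although the log-price is mean reverting for every $\beta>0$. Since \eqref{conc} fails, some trends and data require an intermediate block.

\section{Concluding Remarks}\label{concl}

Both criteria are conditions on the shape of the price drift. For a risk-neutral trader with linear MI, monotonicity of its positive part decides whether orders ever need to be split. With constant volatility, its concavity decides whether blocks can always be confined to the two ends, whatever the trend.

The results have limits. They use the order structure of a one-dimensional state. The necessity of concavity relies on varying the trend, and we do not have an exact criterion for one fixed trend. We also do not describe the optimal strategy when convex MI and recovery are both present.

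\appendix
\section{Appendix}\label{app}

\subsection{Preliminaries}

The letter $C$ denotes constants that may change from line to line. The difference $X^x-X$ solves a linear equation with bounded coefficients and a nondecreasing forcing term, so it is nonnegative. Similarly, $X^x$ is nondecreasing in $x$. Condition [A] gives $b(x)e^{nx}\le C(1+e^{nx})$ for each $n>0$. It\^o's formula and the usual moment estimates then yield
\begin{equation}\label{mom}
X_t\le X^x_t,\qquad \E\Bigl[\sup_{t\le T}e^{nX^x_t}\Bigr]\le C(1+e^{nx}),\qquad |m(x)|\le C(1+e^{2x}).
\end{equation}
Moreover, $m(x)\to0$ as $x\to-\infty$. Hence $\bar m(x)=\sup_{y\le x}m(y)$ is continuous, nonnegative and nondecreasing, and tends to $0$ at $-\infty$.

Put $\Pi_t=S_t(1-e^{-Q_t})$. The sum $W+\Pi$ is not changed by $d\xi$, and
\begin{equation}\label{liq}
d(W_t+\Pi_t)=\Pi_t\bigl\{(\mu(X_t)+\zeta_t-g(\zeta_t))\,dt+\sigma(X_t)\,dB_t\bigr\}.
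\end{equation}
Since $\Pi_T=0$,
\begin{equation}\label{prem}
\E[W_T]=J(x,\varphi)+\E\int_0^Te^{\nu t}(1-e^{-Q_t})\bigl\{m(X_t)+e^{X_t}(\zeta_t-g(\zeta_t))\bigr\}\,dt .
\end{equation}
We call the last term the \emph{premium}. The premium of a continuation from a stopping time $\tau$ is defined in the same way, conditionally on $\mathcal F_\tau$ and with the factor $e^{\nu\tau}$ removed. The continuation of an optimal strategy has at least the premium of any other continuation. Otherwise we could switch on the event where it does not.

\begin{lemma}\label{approx}
Let $g$ be linear. The expected proceeds of any strategy are a limit of those of strategies that trade only on finite deterministic grids. They are also a limit of those of strategies with bounded speed and no blocks.
\end{lemma}

\begin{proof}
Let $Q^n_t$ be the value of $Q$ at the last point of the grid $\{jT/n\}$ in $[0,t]$. For the second claim take $Q^n_t=\min\{n\int_{t-1/n}^tQ_r\,dr,\ n\varphi(T-t)\}$, with $Q=\varphi$ before time $0$. In both cases $\int_0^T|Q^n_t-Q_t|^2dt\le C/n$. The process $Z=X-Q$ satisfies $dZ=b(Z+Q)\,dt+\sigma(Z+Q)\,dB$, so Gronwall's inequality gives $\E[\sup_t|Z^n_t-Z_t|^2]\to0$. Now use \eqref{mom} and dominated convergence in \eqref{prem}.
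\end{proof}

\subsection{Proofs}

We use the standard facts on finite-horizon optimal stopping with continuous data~\cite{PS}. The value process is a supermartingale, the first time it meets the reward is optimal, and it is a martingale up to that time.

\subsubsection{Proof of Theorem \ref{th1}}

\emph{(c) implies (a).} If $\mu+\gamma\le0$, every premium is nonpositive, and an immediate block has premium $0$. So let $g$ be linear and $m^+$ nondecreasing. Define
\[
f(h,x)=\sup_{\tau\le h}\E\int_0^\tau e^{\nu r}m(X^x_r)\,dr .
\]
This function is continuous, nonnegative and nondecreasing in $h$. We show that it is nondecreasing in $x$.

There is an $x_0\in[-\infty,\infty]$ such that $m\le0$ up to $x_0$ and $m>0$ beyond it. Let $x<y$, and let $\tau$ be the optimal time for $f(h,x)$. Suppose first that $y\le x_0$, and let $\rho$ be the time at which $X^x$ hits $y$. Before $\rho$ we have $m(X^x)\le0$, and $e^{\nu r+X^x_r}$ is a supermartingale. Hence
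\[
f(h,x)\le\E\bigl[1_{\{\rho<\tau\}}e^{\nu\rho}f(h-\rho,y)\bigr]\le e^{x-y}f(h,y)\le f(h,y).
\]
For general $y$, let $\rho$ be the first time at which $X^y\le x_0$. Before $\rho$ we have $m(X^x)\le m^+(X^y)=m(X^y)$. At $\rho$ the first case applies. Therefore
\[
f(h,x)\le\E\Bigl[\int_0^{\tau\wedge\rho}e^{\nu r}m(X^y_r)\,dr+1_{\{\rho<\tau\}}e^{\nu\rho}f(h-\rho,X^y_\rho)\Bigr]\le f(h,y).
\]

For a strategy that trades on a grid, the process
\[
\int_0^te^{\nu r}(1-e^{-Q_r})m(X_r)\,dr+e^{\nu t}(1-e^{-Q_t})f(T-t,X_t)
\]
is a supermartingale between trades and does not increase at trades. By Lemma~\ref{approx}, every premium is at most $(1-e^{-\varphi})f(T,x)$. One block at the optimal time for $f(T,x)$ attains this bound.

\medskip
Clearly (a) implies (b).

\medskip
\emph{(b) implies that $m^+$ is nondecreasing.} Suppose it is not. Then $c:=\bar m(x_2)>m^+(x_2)$ for some $x_2$. Put $\varepsilon=c/(k+3)$ and
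\[
I_j=\{x<x_2+1:\ \bar m(x)>c-(j+1)\varepsilon\},\qquad j=0,\dots,k+1 .
\]
These are increasing bounded open intervals containing $x_2$. Let $\ell$ be the length of $I_{k+1}$. Fix $\delta>0$ with $2\delta<\min\{\varepsilon,c-m^+(x_2)\}$. If $q_0$ is large and $T$ is small, the following hold whenever the remaining time is $h\le T$.
\begin{itemize}
\item[(1)] From any $y\le x_2+1$, a continuation with $\zeta=0$ has premium at most $h(\bar m(y)+\delta)$.
\item[(2)] From any $y\in I_{k+1}$ with holdings at least $q_0$, some continuation has premium at least $h(\bar m(y)-\delta)$.
\item[(3)] From $x_2$, a continuation with $\zeta=0$ that waits until $X$ leaves $I_0$ or time runs out has premium at most $h(m^+(x_2)+\delta)$.
\end{itemize}
For (1), the integrand in \eqref{prem} is at most $e^{\nu r}\bar m(X^y_r)$. Its mean tends to $\bar m(y)$ as $r\downarrow0$, uniformly on compact sets. Very negative $y$ are covered by monotonicity, since $\bar m(-\infty)=0$. For (2), sell down to the largest maximizer of $m$ on $(-\infty,y]$, which lies in $I_{k+1}$, and wait until the end. For (3), bound the integrand by $e^{\nu r}m^+(X^{x_2}_r)$ before the exit and by $e^{\nu r}\bar m(X^{x_2}_r)$ after it.

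Take $x=x_2$ and $\varphi=q_0+(k+1)\ell$. Let $\tau_1<\tau_2<\cdots$ be the block times of an optimal $k$-block strategy, with $\tau_j=\infty$ if there is no $j$th block, and put $\tau_0=0-$. We show by induction that
\[
A_j=\{\tau_j<T,\ X_{\tau_j}\in I_j,\ Q_{\tau_j}\ge\varphi-j\ell\}
\]
has positive probability for $j\le k+1$. This is clear for $j=0$ and is a contradiction for $j=k+1$.

On $A_j$, run the diffusion without trading from $(\tau_j,X_{\tau_j})$. Let $\rho$ be the minimum of $T$ and its exit time from $I_j$. By nondegeneracy, it hits $x_2$ before $\rho$ with positive probability. If $\tau_{j+1}\ge\rho$ almost surely on $A_j$, then (2) and (3) contradict optimality at this hitting time. So $A_j\cap\{\tau_{j+1}<\rho\}$ has positive probability. On this event, (1), (2) and optimality give
\[
\bar m(X_{\tau_{j+1}})\ge\bar m(X_{\tau_{j+1}-})-2\delta .
\]
Thus $X_{\tau_{j+1}}\in I_{j+1}$, and the block has size at most $\ell$. This completes the induction.

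\medskip
\emph{(b) implies (c).} Block strategies do not involve $g$, and we now know that $m^+$ is nondecreasing. By the first part of the proof, their premium is at most
\[
(1-e^{-\varphi})f(T,x)\le T\,J(x,\varphi)\,(\mu^+(x)+o(1)),\qquad T\downarrow0 .
\]
A constant speed $\zeta$ followed by a terminal block has premium
\[
T\,J(x,\varphi)\,(\mu(x)+\zeta-g(\zeta)+o(1)).
\]
So $\mu+\gamma\le\mu^+$. If $\gamma>0$, this forces $\mu\le0$ and then $\mu+\gamma\le0$.

\medskip
\emph{Proof of (ii).} If $\mu+\gamma\le0$, Jensen's inequality and \eqref{prem} show that an immediate block is optimal.

For the converse, fix $y$ with $\kappa=-u''(y)/u'(y)>0$, and take $w=y-J(x,\varphi)$. Put
\[
\Gamma(x,q)=J(x,q)\mu(x)-\tfrac12\kappa J(x,q)^2\sigma(x)^2 .
\]
We apply It\^o's formula to $u(w+W+\Pi)$, using \eqref{liq}, until the state leaves a neighbourhood of its starting point. The exit occurs before $T$ with probability $O(T^n)$ for every $n$. It contributes $o(T)$, because $u(w+W+\Pi)$ is bounded in $L^2$ by \eqref{mom} and concavity. Hence, uniformly over $1$-block strategies,
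\[
\E[u(w+W_T)]\le u(y)+Tu'(y)\Gamma^+(x,\varphi)+o(T).
\]
An initial block $\delta<\varphi$, a constant speed $\zeta$ and a terminal block give
\[
u(y)+Tu'(y)\bigl\{\Gamma+(\zeta-g(\zeta))J\bigr\}(x-\delta,\varphi-\delta)+o(T).
\]
Take $\delta=0$, compare the coefficients of $T$, divide by $J$ and let $\varphi\downarrow0$. This gives $\mu+\gamma\le\mu^+$. Taking $\zeta=0$ gives $\Gamma(x,q)\le\Gamma^+(x+\delta,q+\delta)$ for all $x$ and all $q,\delta>0$. If $\mu(x)>0$, the left side is positive for small $q$. By [A], the right side vanishes for large $\delta$. Hence $\mu\le0$, and so $\mu+\gamma\le0$. \qed

\subsubsection{Proof of Theorem \ref{th3}}

By \eqref{conc}, $e^xb'(x)$ is nonincreasing. It tends to $0$ at $-\infty$. So both $b$ and $b+b'$ are nonincreasing.

For $v\in C^1(\R\times[0,\infty))$ write $N=v_q$ and $M=v_x+v_q$. Let $\mathcal K$ be the set of such $v$ that satisfy $v(x,0)=0$, $N\ge0$, $M(x,0)\le C(1+e^x)$ for some $C$, and
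\begin{itemize}
\item[(K1)] $N$ is nondecreasing in $x$, and $e^qN$ is nondecreasing in $q$;
\item[(K2)] $M$ is nonincreasing in $q$, and $e^{-x}M$ is nonincreasing in $x$.
\end{itemize}
The function $J$ belongs to $\mathcal K$, with $N=e^{x-q}$ and $M=e^x$. Every $v\in\mathcal K$ also satisfies
\begin{itemize}
\item[(K3)] $N\le M$, $N$ is nonincreasing in $q$, and $e^{-x}N$ is nonincreasing in $x$.
\end{itemize}
Indeed, by (K1) the function $v_x=M-N$ is nondecreasing in $q$, and it vanishes at $q=0$. Together with (K2) this gives the first two claims. Next, $(\partial_x+\partial_q)N=\partial_qM\le0$ in distributions. So for $h>0$,
\[
N(x+h,q)\le e^hN(x+h,q+h)\le e^hN(x,q).
\]

Define the waiting and selling operators by
\begin{align*}
\mathcal P_hv(x,q)&=e^{\nu h}\E[v(X^x_h,q)],\\
\mathcal Sv(x,q)&=\max_{0\le\delta\le q}\{e^x-e^{x-\delta}+v(x-\delta,q-\delta)\}.
\end{align*}

\begin{lemma}\label{cone}
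$\mathcal P_h$ and $\mathcal S$ map $\mathcal K$ into itself. The operator $\mathcal S$ replaces $M$ by $\max\{M,e^x\}$.
\end{lemma}

\begin{proof}
\emph{Waiting.} Put $K_h=\partial_xX^x_h=\exp\int_0^hb'(X^x_r)\,dr\in(0,1]$. By \eqref{mom} we may differentiate under the expectation, and the growth bound is preserved. The new $N$ and $M$ are
\begin{equation}\label{wait}
e^{\nu h}\E[N(X^x_h,q)]\quad\text{and}\quad e^{\nu h}\E\bigl[K_hM(X^x_h,q)+(1-K_h)N(X^x_h,q)\bigr].
\end{equation}
Property (K1) is inherited, and the first half of (K2) follows using (K3). For the second half, write $e^{-x}$ times the last integrand as $A_1\hat M+(A_2-A_1)\hat N$. Here
\[
A_1=\exp\Bigl(\int_0^h(b+b')(X^x_r)\,dr+\sigma B_h\Bigr),\qquad A_2=\exp\Bigl(\int_0^hb(X^x_r)\,dr+\sigma B_h\Bigr),
\]
and $(\hat M,\hat N)=e^{-X^x_h}(M,N)(X^x_h,q)$. All four quantities are nonincreasing in $x$. On the convex set $\{0\le A_1\le A_2,\ 0\le\hat N\le\hat M\}$ the expression has nonnegative partial derivatives in all four. So it is nonincreasing in $x$.

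\emph{Selling.} By (K2), the relatively open set $\{M>e^x\}$ is stable under decreasing $x$ or $q$. Hence it equals $\{q<p(x-q)\}$, where
\begin{equation}\label{defp}
p(z)=\sup\{q\ge0:\ M(z+q,q)>e^{z+q}\},\qquad\sup\emptyset=0 .
\end{equation}
Stability in $x$ shows that $p$ is nonincreasing. Stability in $q$ shows that $z+p(z)$ is nondecreasing. If $p\equiv\infty$, then $\mathcal Sv=v$. Otherwise $p$ is finite and $1$-Lipschitz.

Let $z=x-q$ and $H(z,y)=v(z+y,y)-e^{z+y}$. Then $H_y>0$ exactly when $y<p(z)$, so
\[
\mathcal Sv(x,q)=e^x+\bar H(z,q),\qquad \bar H(z,q)=\max_{0\le y\le q}H(z,y)=H(z,q\wedge p(z)).
\]
The maximizer is continuous, so the envelope theorem gives $\bar H_z=H_z(z,q\wedge p(z))$. Also $\bar H_q=H_y^+$. Thus $\mathcal Sv$ is $C^1$, and its $M$ is $\max\{M,e^x\}$, which satisfies (K2).

The new $N$ equals the old one where $q<p(z)$. Elsewhere it equals $\Lambda(z)=-H_z(z,p(z))$, that is,
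\[
\Lambda(z)=\begin{cases}N(z+p(z),p(z))&\text{if }p(z)>0,\\ e^z&\text{if }p(z)=0.\end{cases}
\]
As $z$ increases, $z+p(z)$ does not decrease and $p(z)$ does not increase. By (K1) and (K3), along this curve $N$ is nondecreasing and $e^{q-x}N$ is nonincreasing. So the continuous function $\Lambda$ is nondecreasing, and $e^{-z}\Lambda$ is nonincreasing. This is (K1) on $\{q\ge p(z)\}$. Each coordinate line meets each of the two regions in an interval, and the new $N$ is continuous. So (K1) holds everywhere.
\end{proof}

\begin{lemma}\label{limit}
There is a function $\hat V$, continuous together with $\hat V_x$ and $\hat V_q$ on $[0,T]\times\R\times[0,\infty)$, such that $\hat V(T)=J$ and $\hat V(t)\in\mathcal K$ for all $t$. It satisfies $e^{x-q}\le N\le M\le C(1+e^x)$, and \eqref{stop} holds with $\hat V$ in place of $V$.
\end{lemma}

\begin{proof}
Let $h=T2^{-n}$ and $V_n(T-jh)=(\mathcal S\mathcal P_h)^jJ$. This is the value when trades are restricted to the grid. We interpolate linearly in $t$. By Lemma~\ref{cone}, $V_n(t)\in\mathcal K$. Iterating \eqref{wait} and the formula for $\mathcal S$ gives, at grid times,
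\begin{equation}\label{dstop}
M_n(t,x,q)=\max_{\tau}\E\Bigl[D_\tau e^{X^x_\tau}+\sum_{0<ih\le\tau}e^{\nu ih}(K_{(i-1)h}-K_{ih})N_n(t+ih,X^x_{ih},q)\Bigr],
\end{equation}
where $\tau\le T-t$ takes values in the grid.

We need three estimates that are uniform in $n$. First, $N_n=M_n$ at $q=0$, so the recursion gives $M_n(t,x,0)=\max_\tau\E[e^{\nu\tau+X^x_\tau}]$. With \eqref{mom} and (K1)--(K3), this yields $e^{x-q}\le N_n\le M_n\le C(1+e^x)$.

Second, $N_n$ and $M_n$ are locally Lipschitz in $(x,q)$. Properties (K1)--(K3) and the monotonicity of $M_n-N_n$ in $q$ give every required bound except a lower bound on $\partial_xM_n$. For this it suffices that $V_n$ be locally semiconvex in $x$. For a fixed holdings process, $X_t$ is $C^2$ in $x$ with $|\partial_{xx}X_t|\le C$. The proceeds are a nonnegative combination of the $e^{X_{jh-}}$. So their second derivative is at least $-Cq\sup_re^{X^x_r}$. Expectations and suprema preserve the resulting local semiconvexity.

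Third, $0\le V_n(t-h)-V_n(t)\le Ch(1+e^{2x})$. Indeed, selling the remainder one step earlier removes only the last step of the integral in \eqref{prem}.

Hence, along a subsequence, $V_n$ and its gradient in $(x,q)$ converge locally uniformly. The limit $\hat V$ has the stated monotonicity properties and bounds. The rewards in \eqref{dstop} converge in $L^1$, uniformly in $\tau$, to
\[
D_\tau e^{X^x_\tau}-\int_0^\tau D_r\,b'(X^x_r)N(t+r,X^x_r,q)\,dr .
\]
Rounding stopping times up to the grid shows that the suprema converge too. The drift of $D_re^{X^x_r}$ is $D_r\{m(X^x_r)+b'(X^x_r)e^{X^x_r}\}$. This proves \eqref{stop} for dyadic $t/T$, and then for all $t$ by continuity.
\end{proof}

From now on $N$, $M$, $U$ and $\Theta$ refer to $\hat V$, and $p(t,\cdot)$ is defined by \eqref{defp}. The monotonicity statements in (ii) follow from (K2) as in Lemma~\ref{cone}.

Let $\mathcal A=\partial_t+\frac12\sigma^2\partial_{xx}+b\,\partial_x+\nu+b'$, and fix $q$. By \eqref{stop}, $DU+\int D\Theta\,dr$ is a supermartingale and $DU+\int D\Theta^+dr$ is a submartingale. So $-\Theta^+\le\mathcal AU\le-\Theta$ in distributions, and $\mathcal AU=-\Theta$ on the open set $\{U>0\}$. Since $U_x$ is locally bounded, interior estimates for the heat equation give $U_t,U_{xx}\in L^2_{\rm loc}$. The derivatives $U_t,U_x,U_{xx}$ vanish almost everywhere on $\{U=0\}$. Therefore
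\begin{equation}\label{obst}
\mathcal AU+\Theta=\Theta\,1_{\{U=0\}} .
\end{equation}

\begin{lemma}\label{strict}
If $t<T$ and $U(t,x_1,q)=0$, then $\Theta(t,x_1,q)\le0$, and $e^{-x}\Theta(t,x,q)$ is strictly decreasing on $[x_1,\infty)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{stop} and the continuity of $\Theta$. Since $U$ vanishes on all of $[x_1,\infty)$, it suffices to compare $x_1$ with one point $x_2>x_1$. Write $\theta=e^{-x}\Theta=\mu+(1-n)b'$ with $n=e^{-x}N$, and use subscripts for the two points. We have $0<n_2\le n_1\le1$ and $b'\le0$. Hence
\[
\theta_2\le n_1\mu_2+(1-n_1)(\mu_2+b'_2)\le\theta_1+n_1(\mu_2-\mu_1).
\]
It remains to exclude $\mu_2=\mu_1$. In that case $b'=0$ on $[x_1,x_2]$. Since $e^xb'$ is nonpositive and nonincreasing, $b'=0$ on $(-\infty,x_2]$. Then $\theta_1=\mu_1=\sup\mu>0$, which contradicts the first claim.
\end{proof}

\begin{lemma}\label{cont}
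The function $p$ is continuous on $[0,T)\times\R$.
\end{lemma}

\begin{proof}
Fix $q$, which we omit from the notation. Suppose that $t_0<T$ and $U(t_0,x_1)=0$, and let $\eta>0$. We claim that $U(t,x_1+3\eta)=0$ for all $t$ near $t_0$.

Let $I=[x_1+\eta,x_1+5\eta]$. By Lemma~\ref{strict} and continuity, there is a $c>0$ such that for small $\delta$ we have $\Theta\le-c$ and $U\le\varepsilon$ on $\{|t-t_0|\le\delta\}\times I$. Here $\varepsilon\to0$ as $\delta\to0$.

Let $t<t'$ lie in this time interval, and suppose that $U(t',x_1+\eta)=0$. Start the diffusion at $(t,x_1+3\eta)$. Let $\rho$ be its exit time from $I$, and let $\tau$ be the minimum of $\rho$ and the optimal time in \eqref{stop}. Then $\tau\le t'-t$, because $U(t',\cdot)=0$ on $I$. It\^o's formula for the squared displacement gives $4\eta^2P(\tau=\rho)\le C\,\E[\tau]$. For small $\delta$ we have $\frac12\le D\le2$ up to $\tau$, and so
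\[
U(t,x_1+3\eta)\le-\tfrac12c\,\E[\tau]+2\varepsilon P(\tau=\rho)\le0 .
\]
Taking $t'=t_0$ proves the claim for $t<t_0$.

For $t>t_0$ it suffices to find one $t'\in(t_0,t_0+\delta]$ with $U(t',x_1+\eta)=0$. If there is none, then $U>0$ and $\mathcal AU=-\Theta$ on $(t_0,t_0+\delta)\times(x_1,x_1+\eta)$. Integrate against a test function of $x$, and use $U(t_0,\cdot)=0$ there. This gives
\[
\frac{U(t,\cdot)}{t-t_0}\longrightarrow-\Theta(t_0,\cdot),\qquad t\downarrow t_0,
\]
in distributions on $(x_1,x_1+\eta)$. By (K2), $-e^{-x}\Theta(t_0,x)$ is then nonincreasing on this interval. This contradicts Lemma~\ref{strict}, and the claim follows.

Now let $p(t_0,z)<q<q'$. Then $U(t_0,z+q,q)=0$. By the claim and (K2), $U(t,z+q',q')=0$ for $t$ near $t_0$, so $p(t,z)\le q'$. Thus $p(\cdot,z)$ is upper semicontinuous. It is lower semicontinuous because $\{U>0\}$ is open. Finally, $p\wedge n$ is $1$-Lipschitz in $z$ for each $n$, which gives joint continuity.
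\end{proof}

We now verify optimality. Put
\begin{align*}
G(t,z,q)&=(\hat V-J)(t,z+q,q)=\int_0^qU(t,z+y,y)\,dy,\\
R(t,z,q)&=-\int_{q\wedge p(t,z)}^q\Theta(t,z+y,y)\,dy .
\end{align*}
By Lemma~\ref{cont}, $R$ is continuous for $t<T$. If $y>p(t,z)$, then $U(t,z+p(t,z),y)=0$ by (K2), so $\Theta(t,z+y,y)<0$ by Lemma~\ref{strict}. Hence $R\ge0$, with equality exactly when $q\le p(t,z)$.

For each $q$, in distributions in $(t,z)$,
\begin{equation}\label{eqG}
G_t+\tfrac12\sigma^2G_{zz}+b(z+q)G_z+\nu G+(1-e^{-q})m(z+q)=-R .
\end{equation}
Indeed, both sides vanish at $q=0$. We have $G_q=U$, $G_z=U-N+e^z$ and $m'=m+b'e^x$. So the $q$-derivative of the left side is $\mathcal AU+\Theta$ at $(t,z+q,q)$, and \eqref{obst} applies.

Take any strategy, and set $Z=X-Q$ and $\tau_y=\inf\{t\ge0:Q_t\le y\}$. Mollify $G$ in $(t,z)$ and apply It\^o's formula to $e^{\nu t}G(t,Z_t,Q_t)$ on compact subintervals of $(0,T)$, after localizing. The mollification can be removed because $G$, $G_z$, $G_q$ and $R$ are continuous. The localization can be removed by \eqref{mom}, the bounds of Lemma~\ref{limit} and monotone convergence. Using $G(T)=0$, \eqref{prem} and \eqref{eqG}, we obtain
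\[
\hat V(0,x,\varphi)-\E[W_T]=\E\Bigl[\int_0^\varphi e^{\nu\tau_y}U(\tau_y,Z_{\tau_y}+y,y)\,dy+\int_0^Te^{\nu t}R(t,Z_t,Q_t)\,dt\Bigr].
\]
Both integrals are nonnegative. For $t<T$ put $P_t=\varphi\wedge\min_{r\le t}p(r,Z_r)$.

The second integral vanishes if and only if $Q_t\le p(t,Z_t)$ for almost every $t$. Since $p$ is continuous and $Q$ is right-continuous and nonincreasing, this means $Q\le P$ on $[0,T)$. If $Q_t<P_t$ for some $t<T$, then each $y\in(Q_t,P_t)$ has $\tau_y\le t$ and $y<p(\tau_y,Z_{\tau_y})$, so the first integral is positive. If $Q=P$, then $p(\tau_y,Z_{\tau_y})\le y$ whenever $y<\varphi$ and $\tau_y<T$. Since $U(T)=0$, the first integral then vanishes.

Thus $\E[W_T]\le\hat V(0,x,\varphi)$, with equality exactly when \eqref{refl} holds almost surely. The map $Z\mapsto P$ is nonanticipating and $1$-Lipschitz in the supremum norm. So Picard iteration gives a unique solution of \eqref{refl}, and it is adapted and continuous on $[0,T)$. The same argument applies from any starting time, so $\hat V=V$. Concavity in $q$ is part of (K3). \qed

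\subsubsection{Proof of Theorem \ref{th2}}

Assume \eqref{conc}. If $\mu\le0$, an immediate block is optimal by \eqref{prem}. Otherwise Theorem~\ref{th3} applies.

Now suppose that \eqref{conc} fails.

\emph{Choice of the trend.} The function $\hat b(s)=s(b(\log s)+\sigma^2/2)$, with $\hat b(0)=0$, is not concave on some interval $[0,s^*]$. Let $(s_1,s_3)$ be a component of the set where it lies below its concave envelope on $[0,s^*]$, and let $-\nu_0$ be the slope of the envelope there. Then $\hat b(s)+\nu_0s$ attains its maximum over $[0,s^*]$ at both $s_1$ and $s_3$. It has a negative derivative at some $s_2\in(s_1,s_3)$. For $\nu$ slightly larger than $\nu_0$, the points $x_2=\log s_2$ and $x_3=\log s_3$ satisfy
\[
x_2<x_3,\qquad m'(x_2)<0,\qquad m(x_3)>\bar m(x_2).
\]

Put $\Psi(z,q)=(1-e^{-q})m(z+q)$. Choose $\eta\in(0,1)$, $c>0$ and $q_0>1$ such that $(1-e^{-q_0})m(x_3)>\bar m(x_2)$ and
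\begin{equation}\label{slope}
\Psi_q(z,q)\le-c\qquad\text{whenever }|z+q-x_2|\le2\eta,\ \ q\ge q_0-1 .
\end{equation}
Take $x=x_3$ and $\varphi=q_0+x_3-x_2+2$. Below, $T\le1$ is small and no constant depends on $T$. Suppose that an optimal $Q$ is continuous on $[0,T)$.

\emph{The log-price passes through $x_2$.} An initial block that brings $X$ to $x_2$ or below leaves a premium of at most $T(\bar m(x_2)+o(1))$. Waiting until $T$ gives $T((1-e^{-\varphi})m(x_3)+o(1))$, which is larger. So $X_0>x_2$ almost surely.

Let $\theta$ be the first time at which $X=x_2$, and let $Z=X-Q$. Gronwall's inequality gives $|Z_t-X^{x_3}_t+\varphi|\le CT\le1$. With positive probability, $X^{x_3}$ stays below $x_3+1$ and hits $x_2$ before $T$. On this event $\theta<T$, because $X\le X^{x_3}$ and $X$ is continuous on $[0,T)$. Also $Q_\theta=x_2-Z_\theta\ge q_0$. Hence $A=\{\theta<T,\ Q_\theta\ge q_0\}$ has positive probability.

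\emph{A block at $\theta$ is an improvement.} On $A$, replace $Q_t$ by $Q'_t=Q_t\wedge(Q_\theta-\eta)$ for $t\ge\theta$, and let $Z'$ correspond to $Q'$. The difference $d=Q-Q'$ is nonincreasing and right-continuous on $[\theta,T]$, with $d_\theta=\eta$. Let $\rho$ be the minimum of $T$ and the first time after $\theta$ at which $|Z-Z_\theta|=\eta$. Put
\[
\Delta=\E\Bigl[1_A\int_\theta^\rho d_t\,dt\Bigr]>0,\qquad Y=\int_\theta^\rho d_t\,dt+d_\rho1_{\{\rho<T\}} .
\]
The drift of $(Z-Z_\theta)^2$ is bounded on $[\theta,\rho]$, and $d$ is nonincreasing. Integration by parts therefore gives
\[
\eta^2\,\E[1_A\,d_\rho1_{\{\rho<T\}}]\le\E[1_A\,d_\rho(Z_\rho-Z_\theta)^2]\le C\Delta .
\]
Thus $\E[1_AY]\le C\Delta$.

For $\theta\le t<\rho$, \eqref{slope} gives $\Psi(Z_t,Q'_t)-\Psi(Z_t,Q_t)\ge c\,d_t$. For $\rho\le t<T$ we have $d_t\le Y$. By Gronwall's inequality, $\sup|Z'-Z|\le C\int_\theta^Td_t\,dt\le CY$, and $Y\le2$. Also $|\Psi_z|+|\Psi_q|\le C(1+e^{2(z+q)})$. So on $A$, for $\theta\le t<T$,
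\[
\Psi(Z'_t,Q'_t)-\Psi(Z_t,Q_t)\ge c\,d_t1_{\{t<\rho\}}-CY\Xi,\qquad \Xi=\sup_{\theta\le r\le T}(1+e^{2X_r}).
\]
We have $X\le x_2+1$ on $[\theta,\rho]$, so $\E[\Xi\mid\mathcal F_\rho]\le C$ on $A$ by \eqref{mom}. The variable $1_AY$ is $\mathcal F_\rho$-measurable. By \eqref{prem}, the expected proceeds increase by at least
\[
ce^{-|\nu|}\Delta-CT\,\E[1_AY]\ge(ce^{-|\nu|}-CT)\,\Delta .
\]
This is positive for small $T$, which contradicts optimality. \qed

\end{document}
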